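# WHEN A PROBABILISTIC TEACHER FORCES A LOGARITHMIC RATE ON PROCEDURES WITH SEPARATE DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract** - Greblicki derived consistent procedures for learning with a probabilistic teacher from both density and regression estimates. We show that their worst-case rates can be exponentially far apart. The teacher's matrix is known and nonsingular, the regressions are Lipschitz and bounded away from zero, and the density of observations is bounded above and below on the unit cube of $R^p$. A regression estimate then gives excess risk $O(n^{-1/(p+2)})$. Suppose instead that one density estimate is applied separately to the observations bearing each label, without being told the total sample size $n$. The same rate is attainable if the teacher's errors are uniform, up to renaming labels. For every other teacher, no estimate gives any polynomial rate. The best order is $(\log n)^{-2}(\log\log n)^{-2}$ for two classes with unequal error probabilities, and $(\log n)^{-1}(\log\log n)^{-2}$ for almost every teacher with more classes, in the sense that no exponent can be improved in a bound valid for all $n$. The procedures attaining these orders use shared randomization, and the two-class one uses a score which is not itself a consistent density estimate.

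Pattern recognition · Probabilistic teacher · Density estimation · Generative classifiers · Rate of convergence · Lower bounds

## 1. INTRODUCTION

Greblicki$^{(4)}$ studied two ways of learning from a teacher who mislabels observations with known probabilities. A D-procedure estimates a density from each of the subsequences formed by the teacher and combines the results through the inverse of the teacher's matrix. An R-procedure applies the same inverse to regression estimates. He proved that consistent estimates give Bayes risk consistent procedures in both cases. We ask how far the result for D-procedures can be strengthened to a rate when the density estimate is chosen as well as possible.

For a perfect teacher and smooth class densities, classifiers built from density estimates have optimal rates, see Marron$^{(12)}$ and Hall and Kang.$^{(6)}$ Yang$^{(16)}$ and Audibert and Tsybakov$^{(1)}$ found the optimal rates when only the regressions are smooth. Van Rooyen and Williamson$^{(15)}$ and Cannings, Fan and Samworth$^{(2)}$ gave conditions under which wrong labels change only the constants. Kpotufe$^{(9)}$ and Holzmann and Meister$^{(7)}$ estimated a smooth ratio of rough densities by treating the samples jointly. The latter authors note that the densities themselves cannot be estimated uniformly well. This alone does not rule out separate estimates, whose errors may cancel.

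The closest earlier work is that of Goldberg,$^{(3)}$ who formalized learning in which each class is processed in isolation, and of Long, Servedio and Simon,$^{(11)}$ who constructed a problem that can be learned jointly but not in isolation. Our separation occurs in a standard Lipschitz model, and it is caused by the teacher. With a perfect teacher, isolation costs nothing in the rate. With an arbitrarily small asymmetry of errors, every common density estimate gives at best a logarithmic rate. We determine exactly which teachers have this effect and find the rate in the two principal cases. The lower bounds allow any measurable estimate, with any tuning based on its own subsequence.

## 2. PRELIMINARIES

Let $\omega\in\{1,\dots,M\}$ be the class, $X$ the observation and $\Theta$ the teacher's label, with $P\{\Theta=i\mid\omega=j,X\}=p_{ij}$. The matrix $P=[p_{ij}]$ is known and nonsingular. Its inverse $Q=[q_{ij}]$ has rows $q_1,\dots,q_M$. The columns of both matrices sum to one. Put
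$$r_i(x)=P\{\omega=i\mid X=x\},\qquad r_i^t(x)=P\{\Theta=i\mid X=x\},$$
so that $r=Qr^t$.

Let $\mathcal C$ be the family of problems in which $X$ takes values in $I=[0,1]^p$, has a density $f$, and, on $I$,
$$\tfrac14\le f\le4,\qquad r_i\ge\frac1{2M},\qquad |r_i(x)-r_i(x')|\le\|x-x'\|_\infty .\tag{1}$$
Since $P$ has no zero row, the $r_j^t$ are also bounded away from zero. With $\mu$ the Lebesgue measure and $R_0$ the Bayes risk, the probability of error of a classifier $\psi$ satisfies
$$R(\psi)-R_0=\int_I\big[\max_i r_i(x)-r_{\psi(x)}(x)\big]f(x)\,d\mu(x).\tag{2}$$

Given $n$ independent copies of $(\Theta,X)$, let $\xi_j$ be the subsequence of observations labelled $j$, and $N_j$ its length. Greblicki's D-procedure maximizes $\sum_jq_{ij}(N_j/n)\hat f_j^t(x)$, where $\hat f_j^t$ is computed from $\xi_j$. We write $S_j=N_j\hat f_j^t$.

**Definition**

A *D-procedure* assigns $x$ to the smallest $i$ maximizing
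$$\sum_{j=1}^M q_{ij}S_j(x;\xi_j,U).\tag{3}$$
Here the *estimates* $S_j$ are arbitrary real measurable functions, and $U$ is a random element independent of the data. The estimate is *common* if $S_1=\dots=S_M$.

The $S_j$ may depend on $P$, but they are not given $n$. All the D-procedures exhibited by Greblicki have a common estimate, with smoothing determined by $N_j$. A rule for ties has to be fixed, since otherwise $S_j\equiv0$ would make every procedure a D-procedure.

For a procedure $\{\psi_n\}$ let
$$\varepsilon_n=\sup_{\mathcal C}\,[ER(\psi_n)-R_0],\qquad \varepsilon_n^*=\sup_{m\ge n}\varepsilon_m .$$
Unless stated otherwise, the constants $C$ and those in $O(\cdot)$ depend only on $P$ and $p$.

**Definition**

The teacher is *separable* if
$$q_{ij}=b_j+d_i\,1\{j=\pi(i)\}\tag{4}$$
for a permutation $\pi$, numbers $b_j$, and nonzero numbers $d_i$ of one sign. The teacher is *uniform* if, in addition, $d_1=\dots=d_M$.

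The column sums determine the $b_j$ from $\pi$ and the $d_i$. Inverting (4), we see that a teacher is uniform exactly when, after renaming labels, $p_{ii}=\alpha$ and $p_{ij}=(1-\alpha)/(M-1)$ for $i\ne j$. This includes the perfect teacher and the example in Section 6 of Greblicki.$^{(4)}$

For $M=2$ every teacher is separable, by the lemma below, and uniformity means $p_{12}=p_{21}$. For $M\ge3$ almost no teacher is separable, because (4) has $M$ free parameters and $P$ has $M(M-1)$.

**Lemma 1**

If the teacher is not separable, some difference of two rows of $Q$ has at least three nonzero entries.

*Proof.* Suppose that all differences have at most two. The vectors $v_i=q_i-q_1$, $i\ge2$, are linearly independent and orthogonal to the positive vector $y=P(1,\dots,1)^T$. Hence any $s$ of them together involve at least $s+1$ coordinates. Their supports are therefore distinct pairs, no three of which form a triangle.

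Since $v_i-v_{i'}$ has at most two nonzero entries, any two supports share a coordinate, and the two vectors agree there. Consequently all supports contain one coordinate $\pi(1)$, at which all the $v_i$ have the same value $-d_1$. Let $\pi(i)$ be the other coordinate of $v_i$, and $d_i$ its value there. This gives (4). Orthogonality gives $d_iy_{\pi(i)}=d_1y_{\pi(1)}$, so the signs agree. ∎

## 3. LOWER BOUNDS FOR PROCEDURES USING DENSITY ESTIMATES

**Theorem 1**

If the teacher is not uniform, then on $\mathcal C$ every D-procedure with a common estimate satisfies
$$\sum_{k}\sqrt{\varepsilon^*_{2^k}}=\infty .$$
In particular, $\varepsilon_n$ is not $O\big((\log n)^{-2}(\log\log n)^{-\beta}\big)$ for any $\beta>2$.

**Theorem 2**

If the teacher is not separable, then on $\mathcal C$ every D-procedure, even one with a different estimate for each label, satisfies
$$\sum_{k}\varepsilon^*_{2^k}\log\big(3/\varepsilon^*_{2^k}\big)=\infty .$$
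In particular, $\varepsilon_n$ is not $O\big((\log n)^{-1}(\log\log n)^{-\beta}\big)$ for any $\beta>2$.

Both proofs compare the uniform density with a rapidly oscillating one. On short subsequences no estimate can tell them apart, while on long ones an accurate procedure must do so. But an asymmetric teacher makes the procedure compare subsequences of different lengths, so the estimate can change only slightly when the length is multiplied by a constant. If the series converged, these changes would add up to too little.

### Central values

An *intensity* is a positive integrable function $\nu$ on $I$, and its *mass* is $\int\nu\,d\mu$. A *$\nu$-sample* is a sequence of independent points with density proportional to $\nu$, whose length is Poisson with mean equal to the mass. We call $\nu$ *regular* if this density lies between $1/3$ and $3$. A positive number also denotes a constant intensity.

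For each $j$ and $\nu$, fix a measurable function $m_j(\nu)$ of $(x,u)$ such that, for a $\nu$-sample $\xi$,
$$P\{S_j(x;\xi,u)\le m_j(\nu)\}\ge\tfrac14,\qquad P\{S_j(x;\xi,u)\ge m_j(\nu)\}\ge\tfrac14 .$$
We call it a *central value*. The smallest median is one possible choice. For a common estimate we make the same choice for all $j$. No constant below depends on these choices.

A statement holds *with exception $s$* if the set of $(x,u)$ where it fails has measure at most $s$ under the product of $\mu$ on $I$ and the law of $U$. Let $\|g\|$ be the sum of $\sup|g|$ and the Lipschitz constant of $g$. Define the nonincreasing function
$$\gamma(\lambda)=\min\{1,\ \varepsilon^*_{\lceil\lambda/2\rceil}+1/\lambda\}.$$

Fix two classes $i<i'$ and put $c=q_i-q_{i'}$. Let $\eta$ be the probability vector with $\eta_i=\eta_{i'}=(M+6)/(8M)$ and all other entries $3/(4M)$. Then $z=P\eta$ has positive entries summing to one, and $c\cdot z=0$.

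**Lemma 2**

There is $\theta>0$ with the following property. Let $\nu$ be regular with mass at least $\lambda$, let $\|v_j\|\le\theta$ for $j=1,\dots,M$, and put
$$\Phi=\sum_jc_j\,m_j\big((z_j+v_j)\nu\big).$$
Then for every $t>0$, with exception $C\gamma(\lambda)/t$,
$$\Phi\ge0\ \text{ on }\{c\cdot v\ge t\},\qquad \Phi<0\ \text{ on }\{c\cdot v\le-t\}.\tag{5}$$

*Proof.* Consider the problem with $f$ proportional to $(1+\sum_jv_j)\nu$ and
$$r=(\eta+Qv)\Big/\Big(1+\sum_jv_j\Big).$$
For small $\theta$ it belongs to $\mathcal C$, and $i,i'$ are everywhere the two most probable classes. Moreover, $r_i-r_{i'}$ has the sign of $c\cdot v$ and absolute value at least $|c\cdot v|/2$.

Take a Poisson number of observations with mean $\int(1+\sum_jv_j)\nu\,d\mu\ge3\lambda/4$. By Chebyshev's inequality this number is below $\lambda/2$ with probability at most $12/\lambda$. The expected excess risk is thus at most $12\gamma(\lambda)$. The subsequences are now independent, and $\xi_j$ is a $(z_j+v_j)\nu$-sample.

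Fix $(x,u)$ with $c\cdot v\ge t$ and $\Phi<0$. With probability at least $4^{-M}$ we have $c_jS_j\le c_jm_j$ for all $j$. Then (3) is smaller for $i$ than for $i'$, and the Bayes class $i$ is not chosen. Similarly, if $c\cdot v\le-t$ and $\Phi\ge0$, then with probability at least $4^{-M}$ the Bayes class $i'$ is not chosen. Here we use the rule for ties.

In both cases the bracket in (2) is at least $t/2$. Integrating over $(x,u)$ and using $f\ge1/4$ completes the proof. ∎

Let $x^{(1)}$ be the first coordinate of $x$. For $l=1,2,\dots$ put
$$\varphi_l(x)=1+\tfrac23\cos(2\pi l x^{(1)}),\qquad E_l=\{x\in I:\varphi_l(x)\le0.4\}.$$
Then $\mu(E_l)=\pi^{-1}\arccos 0.9>1/8$. The next two lemmas deal with short and long subsequences, respectively.

**Lemma 3**

Fix $j$, $s>0$ and finitely many numbers $\lambda>0$. For all large $l$, central values can be chosen so that $m_j(\lambda\varphi_l)=m_j(\lambda)$ for all these $\lambda$, with exception $s$.

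*Proof.* By the Riemann-Lebesgue lemma, the integral of $\varphi_l(x_1)\cdots\varphi_l(x_N)$ over a fixed Borel subset of $I^N$ tends to its volume. Summing over $N$ with Poisson weights, we find that the probability of any fixed event for a $\lambda\varphi_l$-sample tends to its probability for a $\lambda$-sample.

Let $m_j(\lambda)$ be the smallest median. For each $(x,u)$ it is then also a central value for $\lambda\varphi_l$ when $l$ is large. Use it as $m_j(\lambda\varphi_l)$ wherever this is allowed, and use the smallest median elsewhere. Dominated convergence gives the result. ∎

Let $V(\nu)$ be a function of $(x,u)$ for each regular $\nu$. We call $V$ *increasing* if there are constants $\theta',C>0$ with the following property. Whenever $\nu$ and $(1+g)\nu$ are regular with masses at least $\lambda$, $\|g\|\le\theta'$ and $t>0$,
$$V((1+g)\nu)>V(\nu)\ \text{ on }\{g\ge t\},\ \text{ with exception }C\gamma(\lambda)/t .\tag{6}$$

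**Lemma 4**

If $V$ is increasing and $\lambda/2\le\lambda'\le\lambda$, then $V(\lambda')>V(\lambda\varphi_l)$ on $E_l$ with exception $C_l\gamma(\lambda/2)$, where $C_l$ does not depend on $\lambda$ or $\lambda'$.

*Proof.* The intensities $\nu_s=(1-s/L)\lambda\varphi_l+(s/L)\lambda'$, $s=0,\dots,L$, are regular with masses at least $\lambda/2$. We have $\nu_{s+1}=(1+g_s)\nu_s$, where
$$g_s=\frac{\lambda'-\lambda\varphi_l}{L\nu_s}.$$
Here $\|g_s\|\le Cl/L$, and $g_s\ge1/(10L)$ on $E_l$. Choose $L=L(l)$ so that $\|g_s\|\le\theta'$, and apply (6) $L$ times. ∎

### Proof of Theorem 1

Since $y\log(3/y)\le C\sqrt y$ on $[0,1]$, Theorem 2, proved below, covers teachers which are not separable. We may therefore assume (4) and choose $i,i'$ with $d_i\ne d_{i'}$. After renaming labels,
$$c=c_1(1,-\rho,0,\dots,0),\qquad \rho>1,\qquad z_1=\rho z_2 .$$
Write $m$ for the common central value. Let $\nu$ be regular with mass at least $\lambda$, and let $\|g\|\le\theta$. Apply Lemma 2 to $\nu/z_2$, with $v_1=z_1g$ and all other $v_j$ zero. With exception $C\gamma(\lambda)/t$ we get
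$$m(\rho(1+g)\nu)\ \begin{cases}\ge\rho\, m(\nu)&\text{on }\{g\ge t\},\\ \le\rho\, m(\nu)&\text{on }\{g\le-t\}.\end{cases}\tag{7}$$
One of these inequalities, determined by the sign of $c_1$, is strict.

It follows that $m$ is increasing. Indeed, for $\nu'=(1+g)\nu$ with $\|g\|$ small, put
$$\nu''=\rho\Big(1+\frac g2\Big)\nu=\rho\Big(1-\frac{g}{2(1+g)}\Big)\nu' .$$
On $\{g\ge t\}$, two applications of (7) give $\rho m(\nu)\le m(\nu'')\le\rho m(\nu')$, with one inequality strict and with exception $C\gamma(\lambda)/t$.

Suppose now that the series converges. As $\gamma$ is monotone, the numbers $t_k=\gamma(\rho^k/2)^{1/2}$ are summable. Choose $k_0$ so that $\sum_{k\ge k_0}t_k\le\min(\theta,1/4)$, and define
$$\lambda_{k_0}^\pm=\rho^{k_0},\qquad\lambda_{k+1}^\pm=\rho(1\pm t_k)\lambda_k^\pm .$$
Then $\tfrac34\rho^k\le\lambda_k^-\le\lambda_k^+\le e^{1/4}\rho^k$, so that $\lambda_k^-\ge\lambda_k^+/2$. By (7),
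$$m(\lambda_{k+1}^+\varphi_l)\ge\rho\, m(\lambda_k^+\varphi_l),\qquad m(\lambda_{k+1}^-)\le\rho\, m(\lambda_k^-)$$
for all $k\ge k_0$, with total exception $C\sum_{k\ge k_0}t_k$. Take $k_0$ large enough to make this at most $1/100$. This choice does not depend on $l$.

Next, by Lemma 3, choose $l$ and the central values so that $m(\rho^{k_0}\varphi_l)=m(\rho^{k_0})$ with exception $1/100$. Then, with exception $2/100$,
$$m(\lambda_k^+\varphi_l)\ge m(\lambda_k^-)\quad\text{for all }k\ge k_0 .$$
For large $k$, however, Lemma 4 gives the opposite strict inequality on $E_l$ with exception $1/100$. This contradicts $\mu(E_l)>1/8$. ∎

### Proof of Theorem 2

By Lemma 1 we can choose $i,i'$ and rename labels so that $c_1c_2c_3\ne0$. Write $m=m_1$. In Steps 1-3, $\nu$ is regular with mass at least $\lambda$, and $\gamma=\gamma(\lambda)$.

*Step 1: comparison of increments.* There is $\theta_1\in(0,1)$ such that, if $\|g_1\|,\dots,\|g_4\|\le\theta_1$, then
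$$m((1+g_2)\nu)-m((1+g_1)\nu)>m((1+g_4)\nu)-m((1+g_3)\nu)\tag{8}$$
on $\{g_2-g_1\ge g_4-g_3+t\}$, with exception $C\gamma/t$.

To see this, put $G_s=c_1z_1g_s$ and $\zeta=(G_2-G_1-G_4+G_3)/4$. Apply Lemma 2 four times to $\nu/z_1$, with $v_j=0$ for $j>3$ and the following choices.

| | $c_1v_1$ | $c_2v_2$ | $c_3v_3$ | $c\cdot v$ |
|---|---|---|---|---|
| $\Phi_1$ | $G_2$ | $\zeta-G_2$ | $0$ | $\zeta$ |
| $\Phi_2$ | $G_1$ | $-\zeta-G_1$ | $0$ | $-\zeta$ |
| $\Phi_3$ | $G_4$ | $\zeta-G_2$ | $G_2-G_4-2\zeta$ | $-\zeta$ |
| $\Phi_4$ | $G_3$ | $-\zeta-G_1$ | $G_2-G_4-2\zeta$ | $\zeta$ |

On the set in question, $\zeta$ has the sign of $c_1$ and $|\zeta|\ge|c_1|z_1t/4$. By (5), $\Phi_1-\Phi_2-\Phi_3+\Phi_4$ is nonzero and has this sign too, with exception $C\gamma/t$. In this combination all terms with $j\ne1$ cancel. What remains is $c_1$ times the difference of the two sides of (8).

Fix $\delta=1/T\le\theta_1/2$, with $T$ an integer, and put
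$$V(\nu)=m((1+\delta)\nu)-m(\nu).$$
Taking $(g_1,g_2,g_3,g_4)=(g,\ \delta+g+\delta g,\ 0,\ \delta)$ in (8) shows that $V$ is increasing.

*Step 2: adjacent increments are almost equal.* For an interval $J=[y,y']\subset[1,3]$ let $m[J]=m(y'\nu)-m(y\nu)$. This quantity is additive in $J$. If $J,J'$ lie in a common interval of length $\theta_1$, then (8), applied to a multiple of $\nu$ with constant $g_s$, gives
$$|J|\ge|J'|+t\ \Longrightarrow\ m[J]>m[J'],\ \text{ with exception }C\gamma/t.\tag{9}$$

Let $J,J'$ be adjacent intervals of length $\delta$, in either order, and let $s\ge0$ be an integer. We claim that
$$m[J]>0\quad\text{and}\quad m[J']<(1+2^{-s})\,m[J],\quad\text{with exception }C2^s\gamma.\tag{10}$$
The first inequality follows by comparing $J$ with an interval of length zero.

For the second, put $t=2^{-s}\delta/10$. Split $J'$ into an interval $K_0$ of length $t$ and an interval $J''$. Choose intervals $K_1,\dots,K_s\subset J'$ with
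$$|K_{k+1}|=2\big(|K_k|+(3/2)^kt\big).$$
This is possible, since $|K_k|\le5\cdot2^kt\le\delta/2$. Comparing each half of $K_{k+1}$ with $K_k$ gives $m[K_{k+1}]>2m[K_k]$, with exception $C(2/3)^k\gamma/t$. By (9) we also have $m[J]>m[K_s]$ and $m[J]>m[J'']$. The exceptions add up to at most $C\gamma/t$, and outside them
$$m[J']=m[J'']+m[K_0]<m[J]+2^{-s}m[J].$$
This proves (10).

*Step 3: doubling.* Let $J_0,\dots,J_{T+1}$ be the consecutive intervals of length $\delta$ starting at $1$. Then
$$V(\nu)=m[J_0],\qquad V(2\nu)=m[J_T]+m[J_{T+1}].$$
If both are positive, define
$$Z(\nu)=\min\Big\{1,\ \Big|\log\frac{V(2\nu)}{2V(\nu)}\Big|\Big\},$$
and otherwise put $Z(\nu)=1$. By (10), $Z(\nu)\le(T+1)2^{-s}$ with exception $C2^s\gamma$. Hence, for $0<t<1$, we have $Z(\nu)\le t$ with exception $C\gamma/t$. The integral of $Z(\nu)$ over $(x,u)$ is therefore at most
$$\int_0^1\min(1,C\gamma/t)\,dt\le C'\gamma\log(3/\gamma).\tag{11}$$

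*Step 4: the contradiction.* Suppose that the series converges. The function $y\log(3/y)$ is increasing and subadditive on $[0,1]$, so $\sum_k\gamma(2^k)\log(3/\gamma(2^k))<\infty$. By (11) and Markov's inequality, there is $k_0$, independent of $l$, such that
$$\sum_{k\ge k_0}\big[Z(2^k\varphi_l)+Z(2^k)\big]\le\tfrac12$$
with exception $1/100$.

By Lemma 3, choose $l$ and the central values so that $V(2^{k_0}\varphi_l)=V(2^{k_0})$ with exception $1/100$. Outside these two exceptions, all the values of $V$ involved are positive, and for every $k>k_0$,
$$V(2^k\varphi_l)\ge2e^{-1/2}\,V(2^{k-1})>V(2^{k-1}).$$
For large $k$, Lemma 4 gives the reverse inequality on $E_l$ with exception $1/100$. This contradicts $\mu(E_l)>1/8$. ∎

## 4. THE RATE OF A PROCEDURE WITH REGRESSION ESTIMATES

For comparison we recall a standard calculation. Fix $x\in I$. Let $B_h$ be the closed cube with centre $x$ and side $2h$, let $\xi(B_h)$ be the number of terms of $\xi$ in it, and put $F(h)=P\{X\in B_h\}$. The function $F$ is continuous, and
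$$h^p/4\le F(h)\le4(2h)^p,\qquad 0<h\le1 .\tag{12}$$
By (1),
$$E\xi_j(B_h)=nF(h)\,[r_j^t(x)+O(h)],\qquad \operatorname{var}\xi_j(B_h)\le nF(h).\tag{13}$$

Greblicki's kernel R-procedure, with the window kernel, maximizes $\sum_jq_{ij}\xi_j(B_h)$. Divided by $nF(h)$, this sum estimates $r_i(x)$ with mean absolute error $O(h+(nh^p)^{-1/2})$. With $h=n^{-1/(p+2)}$, (2) gives, for every nonsingular teacher,
$$\varepsilon_n=O(n^{-1/(p+2)}).$$
This is the usual minimax order for Lipschitz regressions.$^{(1,16)}$

## 5. PATTERN RECOGNITION PROCEDURES

We first show that the conditions on the teacher in Theorems 1 and 2 cannot be weakened. An estimate $S$ is called *consistent* if, for $N$ independent observations from any density, $S/N$ tends to that density in probability at almost every point.

**Theorem 3**

For a separable teacher there is a D-procedure with consistent nonrandomized estimates such that $\varepsilon_n=O(n^{-1/(p+2)})$ on $\mathcal C$. For a uniform teacher its estimate is common.

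*Proof.* We use the Loftsgaarden-Quesenberry$^{(10)}$ estimate with a radius which balances bias and variance locally, in the spirit of Guerre.$^{(5)}$ Rename labels so that $\pi$ is the identity, and put
$$H_j=\min\{h>0:|d_j|\,\xi_j(B_h)\ge h^{-2}\},\qquad S_j=|d_j|^{-1}H_j^{-2}(2H_j)^{-p}.$$
For an empty subsequence let $H_j=\infty$ and $S_j=0$.

For $y>0$, let $h$ solve $|d_j|^{-1}h^{-2}(2h)^{-p}=yN$. Then $S_j/N\ge y$ if and only if the window estimate $\xi(B_h)/(N(2h)^p)$ is at least $y$. Since $h\to0$ and $Nh^p\to\infty$, the window estimate converges in probability at every Lebesgue point. Thus $S_j$ is consistent.

By (4), the procedure ranks the classes by $d_iS_i$, and the Bayes rule ranks them by $d_ir_i^t(x)$. Put $y_j=|d_j|r_j^t(x)$ and consider two classes with $\Delta=y_i-y_j>0$. Then $\Delta=|r_i(x)-r_j(x)|$. Choose $h$ so that
$$nF(h)(y_i+y_j)/2=h^{-2}.$$
By (12), $h$ is of order $n^{-1/(p+2)}$, uniformly in $x$ and in the problem.

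If $\Delta\ge Ch$ with $C$ large, then (13) and Chebyshev's inequality give
$$|d_j|\,\xi_j(B_h)<h^{-2}\le|d_i|\,\xi_i(B_h)$$
with probability $1-O(h^2/\Delta^2)$. On this event $H_i\le h<H_j$, and the two classes are ranked correctly. For every $\Delta$, therefore, the probability of a wrong ranking or a tie, multiplied by $\Delta$, is $O(h)$. Summing over pairs and using (2) completes the proof. ∎

The other two procedures use an average of window estimates. For $w\ge0$ let
$$A(w;\xi)=\frac13\int_3^6\frac{\xi(B_{h(s)})}{(2h(s))^p}\,ds,\qquad h(s)=\exp(-se^w).$$
This is continuous in $w$. Let $a(w)$ be the same integral with $F(h)$ in place of $\xi(B_h)$, that is,
$$a(w)=\frac{e^{-w}}3\int_{3e^w}^{6e^w}\frac{F(e^{-v})}{(2e^{-v})^p}\,dv .$$
By (12) and differentiation,
$$2^{-p-2}\le a(w)\le4,\qquad|a'(w)|\le16 .\tag{14}$$

**Lemma 5**

Fix $C_0\ge1$. For large $n$, every problem in $\mathcal C$ and every $x\in I$, the following holds with probability at least $1-2Me^{-2\sqrt n}$. For all $j$ we have $\log N_j=\log n+O(1)$ and
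$$A(w;\xi_j)=n\,r_j^t(x)\,a(w)\,[1+O((\log n)^{-3})]$$
for all $w$ in the range
$$\log\log(C_0^{-1}\log n)\le w\le\log\log\log n+C_0 .\tag{15}$$
The constants may depend on $C_0$.

*Proof.* By the Dvoretzky-Kiefer-Wolfowitz inequality,$^{(13)}$ an empirical distribution function based on $n$ observations deviates somewhere from the true one by more than $t$ with probability at most $2e^{-2nt^2}$. Apply it, with $t=n^{-1/4}$, to the variable equal to $\|X-x\|_\infty$ if $\Theta=j$ and to $2$ otherwise. With the stated probability,
$$|\xi_j(B_h)-E\xi_j(B_h)|\le n^{3/4}\quad\text{for all }j\text{ and }h\le1.$$
In the range (15), all radii lie between $(\log n)^{-6e^{C_0}}$ and $C_0^3(\log n)^{-3}$. It remains to use (12)-(14), the lower bound on $r_j^t$, and $N_j=\xi_j(B_1)$. ∎

**Theorem 4**

For every nonsingular teacher there is a D-procedure with a common, consistent, randomized estimate such that, on $\mathcal C$,
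$$\varepsilon_n=O\big((\log n)^{-1}(\log\log n)^{-2}\big).$$

*Proof.* We let the smoothing parameter climb a randomly shifted staircase whose step size is also random. Shared random shifts are a familiar way to make independent runs agree, see Impagliazzo et al.$^{(8)}$

Let $U$ consist of independent variables $s_m$, uniform on $\{1,\dots,m\}$, and $U_m$, uniform on $[0,1)$, for $m\ge1$. Put $W(y)=0$ for $y<2$. For $2^m\le y<2^{m+1}$ put
$$W(y)=\sum_{k=1}^{m-1}\frac1k+\frac{2^{-s_m}}m\Big\lfloor2^{s_m}(2^{-m}y-1)+U_m\Big\rfloor .$$
Then $W$ is nondecreasing, and $\log m\le W(y)\le1+\log m$ on the $m$th block.

For a sequence of length $N\ge1$ let $S=A(W(\log N);\xi)$, and let $S=0$ for the empty sequence. The function $S/N$ is an average of window estimates whose radii lie between two negative powers of $\log N$. It is consistent, by the inequality used in Lemma 5 and Lebesgue's differentiation theorem.

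Take $C_0=4$ in Lemma 5. On its event, all $\log N_j$ lie in $[\log n-C_1,\log n]$ for a constant $C_1$, and all $W(\log N_j)$ satisfy (15). Put
$$Y=W(\log n)-W(\log n-C_1).$$
By Lemma 5 and (14),
$$\frac{\sum_jq_{ij}S(x;\xi_j,U)}{n\,a(W(\log n))}=r_i(x)+O\big(Y+(\log n)^{-3}\big).\tag{16}$$

Given $s_m=s$, the jumps of $W$ in the $m$th block have height $2^{-s}/m$. They lie on a uniformly shifted grid of spacing $2^{m-s}\ge1$. An interval of length $C_1$ contains at most $C_1+1$ of them, and contains at least one with probability at most $C_12^{s-m}$.

The block can thus contribute more than $t/2$ to $Y$ only if $2^s<2(C_1+1)/(mt)$. Summing $m^{-1}C_12^{s-m}$ over these $s$ bounds the probability of this event by $C/(tm^22^m)$. At most two blocks contribute, and for them $2^m$ is of order $\log n$. Hence
$$\sup_{t>0}\ t\,P\{Y>t\}=O\big((\log n)^{-1}(\log\log n)^{-2}\big).\tag{17}$$

Consider a class whose regression at $x$ is below the maximum by $\Delta$. By (16), it can be chosen only if $\Delta=O((\log n)^{-3})$, or $Y>\Delta/C$, or the event of Lemma 5 fails. The theorem follows from (17) and (2). ∎

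**Theorem 5**

For $M=2$ and every nonsingular teacher there is a D-procedure with a common randomized estimate, not necessarily consistent, such that, on $\mathcal C$,
$$\varepsilon_n=O\big((\log n)^{-2}(\log\log n)^{-2}\big).$$

*Proof.* By Theorem 3 we may assume that the teacher is not uniform. Take $\rho>1$ as in the proof of Theorem 1, and put
$$\sigma=\log\rho,\qquad\tau=\log\frac{r_1^t(x)}{\rho\, r_2^t(x)} .$$
The decision at $x$ is correct if $S(\xi_1)-\rho S(\xi_2)$ is nonzero and has the sign of $\tau$. A wrong decision costs $O(|\tau|)$.

We round the logarithm of the estimate to a slowly moving grid, so that disagreements are both rare and cheap. The idea was suggested by the compression waves of Michor and Mumford.$^{(14)}$

*The estimate.* By (14) there is a constant $\Gamma$ such that $\ell(w)=\log a(w)-\Gamma w$ always has slope between $-2\Gamma$ and $-1$. Let $U$ be uniform on $[0,\sigma]$, and put
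$$w_k=\log\log k\quad(k\ge3),\qquad L(w;\xi)=\log A(w;\xi)-\Gamma w-U .$$
Define
$$k(\xi)=\max\{k\ge3:L(w_k;\xi)\ge k\sigma\},$$
$$w(\xi)=\min\{w\ge w_{k(\xi)}:L(w;\xi)\le k(\xi)\sigma\},$$
with $w(\xi)=\infty$ if the second set is empty. Since $A(w_k;\xi)\le Nk^{6p}$, the first set is bounded by $C\log(N+2)$. If it is empty, let $S=0$. Otherwise let
$$S(\xi)=\rho^{\,k(\xi)+G(w(\xi))},\qquad G(w)=\frac{w}{2+2w},\quad G(\infty)=\tfrac12 .$$
Comparing $S(\xi_1)$ with $\rho S(\xi_2)$ amounts to comparing $(k(\xi_1)-1,\,w(\xi_1))$ with $(k(\xi_2),\,w(\xi_2))$ lexicographically.

*Approximation.* Work on the event of Lemma 5, with $C_0$ large. Put $y=\log(nr_2^t(x))-U$. Throughout the range (15),
$$|L(w;\xi_2)-y-\ell(w)|\le\delta_n,\qquad|L(w;\xi_1)-\sigma-\tau-y-\ell(w)|\le\delta_n,\tag{18}$$
where $\delta_n=O((\log n)^{-3})$.

For large $n$ this gives $k(\xi_j)\ge\lfloor(\log n)/(2\sigma)\rfloor$, so both indices are of order $\log n$. Their maximality and the slope of $\ell$ give $w(\xi_j)\le w_{k(\xi_j)+1}+\sigma+1$. Thus a fixed $C_0$ places all arguments used below in the range (15). For the indices concerned,
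$$0<\ell(w_k)-\ell(w_{k+1})\le\Delta_n:=\frac{C}{\log n\,\log\log n}.$$

*The case $\tau<-2\delta_n$.* Let $k=k(\xi_1)-1$ and $w'=w(\xi_1)$. By continuity, $L(w';\xi_1)=(k+1)\sigma$. Since $\ell$ decreases, (18) gives
$$L(w;\xi_2)\ge k\sigma-\tau-2\delta_n>k\sigma,\qquad w_k\le w\le w' .$$
Hence either $k(\xi_2)>k$, or $k(\xi_2)=k$ and $w(\xi_2)>w'$. The decision is correct.

*The case $\tau>2\delta_n$.* Let $k=k(\xi_2)$ and write $y_k=k\sigma-\ell(w_k)$. By (18), $y-y_k\ge-\delta_n$ and
$$L(w_{k+1};\xi_1)\ge(k+1)\sigma+\tau+(y-y_k)-\Delta_n-\delta_n .$$
Therefore $k(\xi_1)\ge k+1$ unless
$$\tau<\Delta_n+2\delta_n\quad\text{and}\quad|y-y_k|\le\Delta_n+\delta_n .\tag{19}$$
If $k(\xi_1)>k+1$, the decision is correct. If $k(\xi_1)=k+1$, then at $w'=w(\xi_1)>w_k$ we have
$$L(w';\xi_2)\le k\sigma-\tau+2\delta_n<k\sigma.$$
By continuity $w(\xi_2)<w'$, and the decision is again correct.

*The risk.* The points $y_3,y_4,\dots$ are nonrandom and at least $\sigma$ apart, while $y$ is uniform on an interval of length $\sigma$. So (19) has probability $O(\Delta_n)$, and when it occurs the cost is $O(\Delta_n)$. The remaining case $|\tau|\le2\delta_n$ costs $O(\delta_n)$. By (2),
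$$\varepsilon_n=O(\Delta_n^2+\delta_n+e^{-2\sqrt n})=O(\Delta_n^2).\qquad∎$$

## 6. SOME GENERALIZATIONS

Smoother regressions do not remove the lower bounds. Fix an integer $s\ge1$ and $\kappa>0$. Restrict $\mathcal C$ to problems with infinitely differentiable densities on $I$ whose regressions have all derivatives of orders $1,\dots,s$ bounded by $\kappa$. Theorems 1 and 2 remain true. In their proofs one uses only smooth intensities and reads $\|\cdot\|$ as the $C^s$ norm. The only nonconstant perturbations come from Lemma 4, and for fixed $l$ their $C^s$ norms are $O(1/L)$.

Without randomization, the proof of Theorem 4 with $W(y)=\log\log(y+3)$ gives $\varepsilon_n=O((\log n\log\log n)^{-1})$ directly from (16). For a teacher who is not separable, the best power of $\log n$ is thus attained by a deterministic kernel estimate.

The lower bounds concern infinitely many $n$, and they cannot be extended to all $n$. Let $n_m=2^{2^m}$, and use the window estimate of radius $n_m^{-1/(p+2)}$ whenever $n_{m-1}<N\le n_m$. At $n=n_m$ this D-procedure coincides with the procedure of Section 4, except with exponentially small probability.

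In two cases we do not determine the best rate for a common estimate. One is a separable, nonuniform teacher with $M\ge3$. The other is a nonuniform teacher with $M=2$, when the estimate must be consistent or nonrandomized. In both, the best power of $1/\log n$ lies between one and two.

## 7. CONCLUSIONS

On the family $\mathcal C$, an R-procedure attains $n^{-1/(p+2)}$ for every known nonsingular teacher. For D-procedures with shared randomization we have obtained the following orders.

| Teacher | Common estimate | A different estimate for each label |
|---|---|---|
| Uniform | $n^{-1/(p+2)}$ | $n^{-1/(p+2)}$ |
| Nonuniform, $M=2$ | $(\log n)^{-2}(\log\log n)^{-2}$ | $n^{-1/(p+2)}$ |
| Separable and nonuniform, $M\ge3$ | between the orders above and below | $n^{-1/(p+2)}$ |
| Not separable | $(\log n)^{-1}(\log\log n)^{-2}$ | $(\log n)^{-1}(\log\log n)^{-2}$ |

No exponent in the logarithmic entries can be improved. Greblicki's consistency theorem for a common density estimate can therefore be strengthened to a polynomial rate on $\mathcal C$, by a suitable choice of the estimate, exactly when the teacher is uniform. For other teachers it suffices to tell every estimate the total sample size, as in Section 4. No tuning of a common estimate on its own subsequence can replace this information.

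## SUMMARY

Worst-case rates of learning with a known nonsingular probabilistic teacher are studied in a Lipschitz regression model with densities and regressions bounded above and below. Procedures which apply a common density estimate to each labelled subsequence, without access to the total sample size, can have a polynomial rate if and only if the teacher is uniform. With a different estimate for each label, the corresponding condition is separability. Logarithmic lower bounds are proved for all remaining teachers. Randomized procedures attain their exponents for two classes and for all teachers which are not separable.
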